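# Fault-tolerant Coding for Bosonic Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known coding theorems for faulty encoders and decoders concern finite-dimensional channels, and they lose rate at every positive gate error. Belzig, Christandl and Müller-Hermes left the infinite-dimensional case open. We treat it for devices built from qubits, Gaussian operations, qubit-controlled displacements and ideal classical control. Faults are independent: qubit gates suffer Pauli errors with probability $p$, controlled displacements fail arbitrarily with probability $p$, and each operation on a mode adds a random displacement worth $\sigma^2$ photons.

We prove a threshold theorem for continuous-variable input and output. For $p$ and $\sigma$ below universal constants, every operation on finitely many modes can be implemented up to independent displacement noise. The strength of this noise depends neither on the operation nor on the energy, and it tends to zero with $\sigma$ at fixed $p$.

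For $\sigma=0$ and every $p$ below the threshold, the fault-tolerant classical and entanglement-assisted capacities of every photon-constrained single-mode channel are therefore exactly the usual ones, with entanglement supplied on modes. They converge to the usual ones as $\sigma\to0$. For the pure-loss channel, the gap has order $\sigma^2\log(1/\sigma)$, uniformly over photon budgets $E\ge\sigma^2$, if the displacement noise is isotropic Gaussian, $p$ is polynomially small in $\sigma$, and controlled displacements of amplitude $1/\sigma$ are available. The main tool is a fault-tolerant distillation of continuous-variable entanglement from noisy qubit Bell pairs.

## I. Introduction

Light carries most of the information sent over long distances, and the limits of an optical link are set by quantum theory. One use of the link is a quantum channel $T$ on a bosonic mode. A mode has infinitely many levels, so the sender is given a budget of $E$ photons per use. For the pure-loss channel of transmissivity $\kappa$, the best rate for classical messages is [1]
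$$C(T,E)=g(\kappa E),\qquad g(x)=(x+1)\log(x+1)-x\log x .$$
With shared entanglement, the best rate for any $T$ is a mutual information [2], [3]:
$$C^{ea}(T,E)=\sup_{\varphi} I(R:B)_{(\mathrm{id}\otimes T)(\varphi)} . \tag{1}$$
The supremum is over pure states $\varphi_{RA}$ with at most $E$ photons in $A$ on average.

These rates presuppose perfect devices, and Gaussian receivers do not in general reach them [4]. A standard way to go beyond Gaussian operations is to couple the modes to qubits [5]. The qubits are often much less reliable than the modes, and a fault during the coupling spreads to the mode. It is thus natural to ask what these faults cost.

Christandl and Müller-Hermes [6] introduced *fault-tolerant capacities* to answer such questions for qubit circuits. Belzig, Christandl and Müller-Hermes [7] treated entanglement assistance, and later work covers more general noise [8] and constant space overhead [9]. In [6], [7], [9], the usual capacity is recovered in the limit of vanishing gate error $p$. Some loss is unavoidable in that setting, where $C^{ea}_{\mathcal F(p)}(T)\le(1-p)C^{ea}(T)$ by [7, Theorem VI.1]. The lower bounds deteriorate with the dimension, and [7] closes by leaving infinite-dimensional channels open.

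Here we solve this problem for devices made of qubits and modes with ideal classical control. Our noise model $\mathcal F$ has independent faults of two kinds. Every gate that involves a qubit fails with probability of order $p$, and every operation on a mode adds displacement noise of $\sigma^2$ photons. We find a universal $p_*>0$ such that, for every single-mode channel $T$ and every $E>0$,
$$C_{\mathcal F}(T,E)=C(T,E),\qquad C^{ea}_{\mathcal F}(T,E)=C^{ea}(T,E)\qquad\text{if } p\le p_*,\ \sigma=0 .$$
The shared entanglement arrives on unprotected modes. Thus, when Gaussian operations are noiseless, faults in all the non-Gaussian operations cost no rate. The situation resembles magic state distillation [10], where perfect Clifford gates remove the noise of a non-Clifford resource.

For $\sigma>0$, both capacities converge to their usual values as $\sigma\to0$, with $p\le p_*$ held fixed. For phase-insensitive Gaussian channels we bound the gap independently of $E$, excluding unit gain in the assisted case. For pure loss, this bound matches a converse up to a constant factor under the conditions of Corollary VI.4.

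The achievability results all follow from Theorem V.1. It states that every channel $\Psi$ from $k$ to $k'$ modes has a noisy implementation arbitrarily close, in diamond norm, to
$$\mathcal N_{\rm out}^{\otimes k'}\circ\Psi\circ\mathcal N_{\rm in}^{\otimes k},$$
where $\mathcal N_{\rm in}$ and $\mathcal N_{\rm out}$ are fixed channels of weak displacement noise.

One might try to transfer each mode into qubits [11], [12], or teleport it with qubit entanglement [13], and then apply [6], [7]. However, a more accurate transfer uses more faulty gates, so this alone does not give vanishing error at fixed $p$. The threshold theorems for continuous-variable hardware [14], [15] protect computations on encoded qubits. Schemes that protect an entire oscillator reduce its noise [16]–[18], but the codes of [16] have no threshold under bounded squeezing and maximum-likelihood error decoding [19]. The methods of [20], [21] suppress ancilla faults in particular state preparations and gates.

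Our construction borrows four ideas: continuous-variable teleportation [22], phase estimation of displacement operators with a qubit [23], the nine-mode analog code [24], and entering a code through half-decoded Bell pairs [25]. The new step is a recursion that alternates phase estimation with analog error correction. It yields an approximate Einstein–Podolsky–Rosen (EPR) pair whose quality is not limited by $p$. We do not optimize constants and make no claim of computational efficiency.

Section II describes the circuits and their noise, and Section III defines the capacities. Section IV contains the distillation protocol. Section V turns it into interfaces and proves the effective channel theorem, from which Section VI derives the coding theorems.

## II. Fault-tolerant circuits of qubits and modes

A mode has quadratures $Q,P$ with $[Q,P]=i$ and photon number $(Q^2+P^2-1)/2$. The displacement $D(u)$ shifts $(Q,P)$ by $u=(u_Q,u_P)\in\mathbb R^2$. For a probability measure $\mu$ on $\mathbb R^2$ with mean zero, put
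$$\mathcal N_\mu(\rho)=\int D(u)\rho D(u)^\dagger\,d\mu(u),\qquad s(\mu)=\tfrac12\int (u_Q^2+u_P^2)\,d\mu(u).$$
We call $s(\mu)$ the *strength* of $\mathcal N_\mu$. It is exactly the mean number of photons that $\mathcal N_\mu$ adds. Strong continuity of $D(u)$ and Chebyshev's inequality give, for every state $\rho$,
$$\sup_{s(\mu)\le v}\|(\mathcal N_\mu\otimes\mathrm{id})(\rho)-\rho\|_1\to0\qquad(v\to0). \tag{2}$$
We write $\phi_+$ for the state $(|00\rangle+|11\rangle)/\sqrt2$. Logarithms have base two.

### A. Circuits and their noise

**Definition II.1 (Hybrid circuit).** Fix $\Lambda\in[1,\infty]$. A hybrid circuit consists of the following operations, applied in time steps.

1. *Qubit operations*, as in [6], [7]: identity, Pauli, Hadamard, $\pi/8$ and CNOT gates, preparation and measurement in the computational basis, and discarding.
2. *Gaussian operations*: identity, vacuum preparation, displacements, homodyne measurement of $Q$ or $P$, and the following two gates with their inverses:
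$$S:\ (Q,P)\mapsto(2Q,P/2),\qquad \mathrm{SUM}_{i\to j}:\ Q_j\mapsto Q_j+Q_i,\ \ P_i\mapsto P_i-P_j .$$
3. *Couplings* of a qubit to a mode: $e^{i\alpha|1\rangle\langle1|\otimes Q}$ and $e^{i\alpha|1\rangle\langle1|\otimes P}$ with $|\alpha|\le\Lambda$.

A noiseless and instantaneous classical controller receives the classical input and all measurement outcomes. It can process real numbers and use randomness, and it selects the later operations and the classical output. Idle qubits and modes undergo identity gates. Quantum inputs arrive at prescribed steps, and every output mode leaves an operation in the last step.

**Definition II.2 (Noise model).** Under the noise model $\mathcal F$, the following occur independently at all locations.

1. Qubit operations suffer the i.i.d. Pauli noise of [6], [7] with parameter $p$.
2. With probability $p$, a coupling is replaced by an arbitrary channel on its qubit and its mode. This channel is fixed for each coupling gate and may have unbounded output energy.
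3. Each mode that leaves an operation or enters a homodyne measurement passes through a fixed channel $\mathcal N_\lambda$ of strength $\sigma^2$.

The measure $\lambda$ need not be Gaussian. Circuits may depend on the noise model. We set
$$\nu=\sigma^2+\sigma/\Lambda .$$

### B. Fault-tolerance for the qubits

We use the concatenated Steane code at level $l$. Its ideal decoder $\mathrm{Dec}^*$ splits a block into a qubit, called its *logical content*, and a syndrome. There are constants $p_0>0$ and $c\ge1$ for which the following hold.

- **(F1)** Let $\Gamma$ be a qubit circuit. Implement it at level $l$ on input blocks that have just passed an error correction, and let locations fail independently with probability at most $p_0/2$. Outside a set of fault patterns of probability $O(|\mathrm{Loc}(\Gamma)|\,2^{-2^l})$, the implementation acts as $\Gamma$ on logical contents and classical data. Here $|\mathrm{Loc}(\Gamma)|$ is the number of locations. See [26] and [7, Lemma II.3].
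- **(F2)** Let $p\le\min\{p_0/2,1/(2c)\}$. There is an interface circuit $\mathrm{Dec}_l$, of size at most exponential in $l$, from a block that has just passed an error correction to a bare qubit. Up to an error that vanishes as $l\to\infty$, it acts as
$$\big((1-2cp)\,\mathrm{id}\otimes\mathrm{Tr}+2cp\,N_l\big)\circ\mathrm{Dec}^*$$
for some channel $N_l$. See [6, Theorem III.3] and [7, Lemma II.4].

We need the encoded qubits for one task only.

**Definition II.3 (Ideal processor).** An ideal processor for a two-qubit state $\varrho$ holds finitely many copies of $\varrho$ and works in three phases.

1. It emits the second qubits of some copies, following a prescribed schedule.
2. The controller selects a POVM from a prescribed finite list of POVMs with finitely many outcomes. The processor applies it without error to all first qubits and reports the outcome.
3. It emits the remaining second qubits, following a prescribed schedule.

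A schedule fixes the relative times of the emissions within a phase. The pauses between phases may be arbitrarily long.

**Lemma II.4 (Fault-tolerant processor).** *For $p\le\min\{p_0/4,1/(2c)\}$ there is a state $\varrho=(1-2cp)\phi_++2cp\,\tau$, with $\tau$ a state depending only on $p$, such that the following holds. For every $\epsilon>0$, every ideal processor for $\varrho$ can be replaced by a noisy qubit circuit so that the output of any surrounding circuit changes by at most $\epsilon$ in trace norm.*

The proof is given in Appendix A.

## III. Bosonic communication with faultless or faulty devices

### A. The fault-tolerant capacities

Let $T$ be any channel from one mode to one mode.

**Definition III.1 (Fault-tolerant coding scheme).** An $(n,m,\epsilon)$-coding scheme with photon budget $E$ consists of a two-mode state $\varphi$, a number $k$, and two hybrid circuits. The encoder maps $m$ bits and one half of $\varphi^{\otimes k}$ to $n$ modes, which are sent through $T^{\otimes n}$. The decoder maps the channel outputs and the other half of $\varphi^{\otimes k}$ to $m$ bits.

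Both circuits run under $\mathcal F$. For every message, the encoder's output must have mean photon number at most $nE$, and the decoder must be correct with probability at least $1-\epsilon$.

As in [7], the entanglement is subject to noise from the moment it enters a circuit.

**Definition III.2 (Capacities).** The capacity $C^{ea}_{\mathcal F}(T,E)$ is the supremum of $\liminf m/n$ over sequences of coding schemes with $n\to\infty$ and $\epsilon\to0$. It is zero if no scheme exists. Requiring $k=0$ defines $C_{\mathcal F}(T,E)$. Allowing arbitrary faultless channels as encoder and decoder defines $C^{ea}(T,E)$ and $C(T,E)$.

### B. The usual capacities

By time-sharing, both usual capacities are concave in $E$. Besides (1), we use three known results.

- **(K1)** For any state $\varphi_{RA}$ and channel $T'$, every rate below $I(R:B)_{(\mathrm{id}\otimes T')(\varphi)}$ is achieved by *position-based codes*. In these codes the parties share copies of $\varphi$, and the sender feeds $n$ of her shares, selected by the message, into $T'$ [27].
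- **(K2)** The Holevo information of an input ensemble with mean photon number at most $E$ is a lower bound on $C(T',E)$ whenever the output entropies are finite [28].
- **(K3)** Let $T_{\kappa,N}$ be the phase-insensitive Gaussian channel of gain $\kappa>0$ that maps the vacuum to a thermal state with $N\ge\max\{0,\kappa-1\}$ photons. Then $C(T_{\kappa,N},E)=g(\kappa E+N)-g(N)$ [29]. The supremum in (1) is attained by the two-mode squeezed vacuum with $E$ photons per mode [28], [30].

The function $g$ is increasing, concave and subadditive. A mode with mean photon number $x$ has entropy at most $g(x)$.

## IV. Fault-tolerant distillation of continuous-variable entanglement

We now convert copies of $\varrho$ into an approximate EPR pair of modes. Only one of the two modes will exist in the device. The other is a mathematical tool that specifies a measurement for the processor.

**Definition IV.1 (Distillation protocol).** Two parties share finitely many copies of a two-qubit state and do not communicate.

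The *physical party* runs a hybrid circuit under $\mathcal F$ on the second qubits, each of which arrives when it is first used. It ends with a mode $A$ and a classical record $r$. The *virtual party* applies faultless operations to the first qubits and ends with a mode $V$ and a record $r'$.

The protocol also specifies a *frame* $f=f(r,r')\in\mathbb R^2$. The two components of
$$\xi=(\xi_Q,\xi_P)=(Q_A-Q_V,\ P_A+P_V)$$
commute, so the *residual* $e=\xi-f$ is a well-defined random vector.

Below, $|\cdot|$ is the maximum norm on $\mathbb R^2$ and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. The *tail* of a protocol is $\pi(t)=\Pr(|e|>t)$. Within this section, $C$ denotes universal constants.

**Theorem IV.2 (Fault-tolerant EPR distillation).** *There are universal constants $q_0>0$ and $K_0\ge2$ such that the following holds. Let $\varrho=(1-q)\phi_++q\tau$, where $\tau$ is any state and $p\le q\le q_0$. For every $\delta>0$ with $K_0\sqrt\nu\le\delta\le1/K_0$, there is a protocol on copies of $\varrho$ with $\mathbb Ee=0$ and*
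$$\|e\|_2^2\le K_0\,\delta^2\Big(1+\frac{\log\delta}{\log q}\Big)^4 .$$
*Moreover, $A$ ends in a fixed state of finite mean photon number, whatever the state of the incoming qubits.*

A quotient with denominator $\log0$ is read as zero.

### A. Three gadgets

The first gadget removes rare large errors and enlarges the small ones.

**Lemma IV.3 (Purification).** *Nine independent runs of a protocol can be combined, using only Gaussian operations, into a protocol whose residual satisfies*
$$|e'|\le3Y+Z,\qquad\|Z\|_2\le C\sigma .$$
*Here $Y$ is the second largest of the nine input values $|e|$. In particular, for all $t>0$,*
$$\pi'(4t)\le36\,\pi(t)^2+C\sigma^2/t^2. \tag{3}$$

*Proof.* First omit the noise, and take three pairs labelled $0,1,2$. Both parties apply $\mathrm{SUM}^{-1}_{0\to1}$ and $\mathrm{SUM}^{-1}_{0\to2}$, then measure $Q$ on modes $1$ and $2$. The differences of their outcomes are $\xi_Q^{(i)}-\xi_Q^{(0)}$. The records therefore determine $d_i=e_Q^{(i)}-e_Q^{(0)}$ for $i=1,2$.

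The remaining pair has $\xi=(\xi_Q^{(0)},\sum_i\xi_P^{(i)})$. Give it the frame
$$\Big(f_Q^{(0)}-\operatorname{med}(0,d_1,d_2),\ \sum_if_P^{(i)}\Big),$$
where med is the median. Its residual is $(\operatorname{med}_ie_Q^{(i)},\sum_ie_P^{(i)})$.

Using $\mathrm{SUM}_{1\to0}$, $\mathrm{SUM}_{2\to0}$ and sums of $P$ outcomes instead exchanges the roles of $Q$ and $P$. Apply the first procedure to three triples, labelled by $a$, and the second to the three results. This gives
$$e'=\Big(\sum_a\operatorname{med}_i\,e_Q^{(a,i)},\ \ \operatorname{med}_a\sum_ie_P^{(a,i)}\Big).$$
Every observable used here is a linear combination of the commuting input observables $\xi^{(a,i)}$, so the calculation is valid for their joint distribution. At most one input exceeds $Y$, and hence $|e'|\le3Y$.

The circuit has a bounded number of locations, and the median is Lipschitz. Displacement noise therefore adds a term $Z$ with $\|Z\|_2\le C\sigma$. Finally, $\Pr(Y>t)\le\binom92\pi(t)^2$, which gives (3). ∎

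The second gadget shrinks the small errors and introduces rare large ones. It is the only gadget that uses qubits. Put $\gamma=10^{-5}$, and fix an integer $M$ with $8e^{-M/2^{15}}\le\gamma/2000$.

**Lemma IV.4 (Refinement).** *Let $\delta>0$, $b=16Mq$ and $\sigma_\delta=\sigma\max\{1,1/(\delta\Lambda)\}$. Using $4M$ copies of $\varrho$, any protocol can be extended so that*
$$\pi'(\delta/2)\le\pi(4\delta)+b+\gamma/2000+C\sigma_\delta^2/\delta^2, \tag{4}$$
$$\pi'(t)\le\pi(2t/5)+b+C\sigma_\delta^2/t^2\qquad(t\ge10\delta). \tag{5}$$

*Proof.* Put $\alpha=1/(4\delta)$. A *probe* of $\xi_Q$ consumes one qubit pair. The physical party applies $e^{i\alpha Q_A}$, controlled on its qubit, and measures that qubit in the Pauli $X$ basis. The virtual party applies $e^{-i\alpha Q_V}$, controlled on its qubit, and measures in the Pauli $X$ or $Y$ basis.

If the pair is $\phi_+$, the Kraus operators for outcomes $o,o'\in\{\pm1\}$ are, respectively,
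$$\frac{1+oo'e^{i\alpha\xi_Q}}{2\sqrt2}\qquad\text{and}\qquad\frac{1-i\,oo'e^{i\alpha\xi_Q}}{2\sqrt2}.$$
They are functions of $\xi$. Given $\xi$, the product $oo'$ has mean $\cos\alpha\xi_Q$ or $\sin\alpha\xi_Q$. A probe of $\xi_P$ uses $e^{i\alpha P_A}$ and $e^{i\alpha P_V}$ instead.

To respect the bound $\Lambda$, take the least $h\ge0$ with $2^h\Lambda\ge\alpha$. The physical party stretches the relevant quadrature with $h$ squeezers, couples with amplitude $2^{-h}\alpha$, and undoes the squeezing. A noise displacement that occurs at stretch $2^j$ grows by at most $2^j$ when moved outside the squeezers. The sum of these factors is at most $C2^h$, and $\sigma2^h\le\sigma_\delta$.

Perform $M$ probes of each of the four kinds in sequence. For $j\in\{Q,P\}$, let $c_j$ and $s_j$ be the averages of $oo'$ in the cosine and sine probes. Let $y_j$ be the point of $[-\sin1,\sin1]$ nearest to
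$$\operatorname{Im}\big[(c_j+is_j)e^{-i\alpha f_j}\big].$$
Add $\alpha^{-1}\arcsin y_j$ to $f_j$. This changes the frame by at most $4\delta$.

Call a probe *faulty* if its pair is $\tau$, or if its coupling, Hadamard gate or qubit measurement fails. Some probe is faulty with probability at most $4M(q+3p)\le b$, independently of the input. Condition on no probe being faulty. Every remaining step is then a function of $\xi$ or a translation of $\xi$, so we may treat $\xi$ as a classical random vector.

Let $Z$ be the sum of the norms of all these translations. Then $\|Z\|_2\le C\sigma_\delta$, and always $|e'|\le|e|+4\delta+Z$. For $t\ge10\delta$, the event $|e'|>t$ forces $|e|>2t/5$ or $Z>t/5$. This proves (5).

For (4), condition also on the initial $\xi$, the frame and the translations. The products $oo'$ are then independent. By Hoeffding's inequality, all four averages lie within $1/128$ of their means, except with probability $\gamma/2000$.

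Suppose they do, and that $Z\le\delta/32$ and $|e|\le4\delta$. Then $\alpha Z\le1/128$, so
$$|c_j+is_j-e^{i\alpha\xi_j}|\le1/32 .$$
Since $|\alpha e_j|\le1$, it follows that $|y_j-\sin\alpha e_j|\le1/32$. The function $\arcsin$ is $2$-Lipschitz on $[-\sin1,\sin1]$. Hence $|e'|\le\delta/4+\delta/32<\delta/2$, which proves (4). ∎

A failed coupling may produce infinite energy. The third gadget restores a crude moment bound.

**Lemma IV.5 (Recentring).** *Let $0<\delta\le1$ and $\sigma\le\delta$. Any protocol can be extended by Gaussian operations so that its residual is distributed as $e+w$ with $\|w\|_2\le C\delta$, and the new pair satisfies $\|\xi'\|_2\le C/\delta$. The new state of $A$ has finite mean photon number and does not depend on the input.*

*Proof.* Prepare two vacuum modes and squeeze each $\lceil\log(1/\delta)\rceil$ times, in opposite directions. The noise sums geometrically. Thus $P_1,Q_2$ have root mean square at most $C\delta$, and $Q_1,P_2$ have root mean square at most $C/\delta$.

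Apply $\mathrm{SUM}_{A\to1}$ and then $\mathrm{SUM}^{-1}_{2\to A}$. Measure $Q$ on mode $1$ and $P$ on mode $2$, and displace $A$ by minus the outcome $y$. In terms of the operators before the SUM gates, and up to noise of root mean square $C\sigma$,
$$y=(Q_A+Q_1,\ P_A-P_1+P_2),\qquad (Q_A',P_A')=(-Q_1-Q_2,\ -P_2).$$
The input quadratures have cancelled from the new mode. On the other hand,
$$(Q_A',P_A')+y=(Q_A-Q_2,\ P_A-P_1).$$
The virtual party does the same, with outcome $y'$. Subtracting $(y_Q-y_Q',\,y_P+y_P')$ from the frame gives all the claims. ∎

### B. Proof of Theorem IV.2

We choose $q_0$ small and then $K_0$ large. In particular, we arrange $288b\le1$ and $K_0^{-2}\le q_0$. We may assume $q\ge\delta^2$: increasing $q$ to $\delta^2$ preserves the hypotheses and changes the claimed bound by a constant factor. The inputs of each purification are produced in parallel and auxiliary modes are prepared just in time, so no further waiting occurs.

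*Step 1: Reaching the scale $\delta$.* Say that a protocol has *scale* $d$ if
$$\pi(t)\le\gamma d^2/t^2+2b\qquad\text{for all }t\ge d .$$
Two vacuum modes with $f=0$ have $\|e\|_2^2\le4$, so they have every scale $d\ge1000$.

Suppose a protocol has scale $d\ge\delta$. Since $d\ge K_0\sqrt\nu$, we have $\sigma\le\sigma_d\le d/K_0$. By (3), purification gives
$$\pi'(4t)\le72\gamma^2d^4/t^4+b+Cd^2/(K_0t)^2\qquad(t\ge d).$$
Now refine with parameter $d$. For $d/2\le t\le10d$, inequality (4) gives
$$\pi''(t)\le72\gamma^2+\frac{\gamma}{2000}+\frac C{K_0^2}+2b\le\frac\gamma{400}+2b\le\frac{\gamma d^2}{4t^2}+2b .$$
For $t>10d$, inequality (5) gives
$$\pi''(t)\le\Big(7200\gamma^2+\frac C{K_0^2}\Big)\frac{d^2}{t^2}+2b\le\frac{\gamma d^2}{4t^2}+2b .$$
Both hold once $K_0$ is large enough. The new protocol therefore has scale $d/2$. Starting from a scale $2^k\delta\ge1000$, we reach scale $\delta$ after $k$ rounds.

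*Step 2: Limiting the large errors.* Apply Lemma IV.5. Then $\pi(t)\le C\delta^2/t^2+2b$ for all $t>0$, and $\|\xi\|_2\le C/\delta$.

Replace $f$ by its coordinatewise projection onto $[-\delta^{-2},\delta^{-2}]^2$. This cannot increase $|e|$ unless $|\xi|>\delta^{-2}$, an event of probability at most $C\delta^2\le Cq$. It also ensures $\|e\|_2\le C\delta^{-2}$. Hence, for a universal $C_1\ge1$, the resulting tail $\pi_0$ obeys
$$36\,\pi_0(t)\le a(t)+\psi(t),\qquad a(t)=\frac{C_1\delta^2}{t^2},\qquad\psi(t)=C_1\min\Big\{q,\frac1{\delta^4t^2}\Big\}.$$

*Step 3: Removing the large errors.* Let $\pi_j$ be the tail after $j$ further purifications, and put $x_j(t)=36\,\pi_j(4^jt)$. By (3), for $K_0$ large enough,
$$x_{j+1}(t)\le x_j(t)^2+a(t)/2 .$$
For $t\ge t_0=2\sqrt{C_1}\,\delta$ we have $a(t)\le1/4$. Using $(x+y)^2\le2x^2+2y^2$, induction gives
$$x_j(t)\le a(t)+\tfrac12\big(2\psi(t)\big)^{2^j}.$$
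Choose $q_0$ so that $2\psi\le\sqrt q$. Let $j$ be the least integer with $2^j-1\ge6\log\delta/\log q$. Then $x_j\le a+\delta^3\psi$ on $[t_0,\infty)$.

Purify once more. The variable $Y$ of Lemma IV.3 satisfies $\Pr(Y>4^jt)\le x_j(t)^2$. Since $\int_0^\infty t\,\psi(t)^2dt\le C_1^2\delta^{-4}$, we obtain
$$\mathbb EY^2\le16^j\Big(t_0^2+4\int_{t_0}^\infty t\,\big(a(t)^2+\delta^6\psi(t)^2\big)\,dt\Big)\le C\,16^j\delta^2 .$$
Thus $\|e\|_2^2\le C\,16^j\delta^2$. Minimality of $j$ gives $2^j\le2(1+6\log\delta/\log q)$, which yields the claimed bound.

Finally, apply Lemma IV.5 again. This fixes the state of $A$ and adds at most $C\delta$ to $\|e\|_2$. Adding the constant $\mathbb Ee$ to the frame centres the residual and at most doubles $\|e\|_2$. ∎

## V. Interfaces for modes and the effective channel

Teleportation converts the residual of an EPR pair into additive noise, whatever the energy of the teleported state. The protocol above therefore gives interfaces that need no energy cutoff.

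**Theorem V.1 (Effective channel for modes).** *There are universal constants $p_*,\nu_*,K>0$ such that the following holds for every noise model with $p\le p_*$ and $\nu\le\nu_*$. If $\nu>0$, put*
$$v=K\nu\Big(1+\frac{\log\nu}{\log p}\Big)^4 . \tag{6}$$
*If $\nu=0$, let $v$ be any positive number.*

*There are displacement noise channels $\mathcal N_{\rm in}$ and $\mathcal N_{\rm out}$ of strength at most $v$ with this property. For every channel $\Psi$ from $k$ modes and a finite classical register to $k'$ modes and a finite classical register, and every $\epsilon>0$, there is a hybrid circuit $\Gamma$ whose noisy version satisfies*
$$\big\|[\Gamma]_{\mathcal F}-\mathcal N_{\rm out}^{\otimes k'}\circ\Psi\circ\mathcal N_{\rm in}^{\otimes k}\big\|_\diamond\le\epsilon .$$

*Proof.* Take $\varrho$ from Lemma II.4 and put $q=2cp$. Choose $p_*$ so that the lemma applies and $q\le\min\{q_0,\sqrt p\}$. Apply Theorem IV.2 with $\delta=K_0\sqrt\nu$, or with $\delta$ sufficiently small if $\nu=0$. For $\nu_*=K_0^{-4}$ and a suitable $K$, the protocol satisfies $\|e\|_2^2+2\sigma^2\le v$. We use an independent run for each input and each output mode.

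*The encoding interface.* Given an incoming mode $X$, the physical party applies $\mathrm{SUM}^{-1}_{A\to X}$ and two homodyne measurements. It obtains
$$y=(Q_X-Q_A,\ P_X+P_A)+n,$$
where the noise $n$ is centred and has strength $2\sigma^2$. The virtual party displaces $V$ by $(y_Q+f_Q,\ y_P-f_P)$. The quadratures of $V$ become
$$(Q_X,P_X)+(-e_Q,e_P)+n .$$

*The decoding interface.* Given a virtual mode $X$, the virtual party measures $y=(Q_X-Q_V,\ P_X+P_V)$. The physical party displaces $A$ by $y-f$. The quadratures of $A$ become $(Q_X,P_X)+e$, plus the noise of this last displacement.

In both cases the added terms commute, have mean zero, and are independent of $X$ and any reference system. Comparing characteristic functions shows that the interfaces are displacement noise channels of strength at most $v$. We call them $\mathcal N_{\rm in}$ and $\mathcal N_{\rm out}$.

*The order of operations.* The two halves of a distillation protocol do not communicate, so we may arrange the steps as follows.

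1. The device runs the physical halves of all encoding interfaces. Let $z$ consist of the resulting records and outcomes, together with the classical input.
2. Given $z$, the virtual party completes the encoding interfaces, applies $\Psi$, and runs its halves of the decoding interfaces. Let $w$ consist of its records and outcomes, together with the classical output of $\Psi$.
3. The device runs the physical halves of the decoding interfaces and uses $w$ for the final displacements and the classical output.

This realizes $\mathcal N_{\rm out}^{\otimes k'}\circ\Psi\circ\mathcal N_{\rm in}^{\otimes k}$ exactly. No physical mode exists during the second step, so its duration causes no displacement noise.

*Removing the virtual party.* The second step has a classical output, and its quantum input consists of finitely many qubits, of total dimension $d$. It is therefore a POVM $M_z(dw)$ on $\mathbb C^d$. Write
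$$M_z(dw)=J(z,w)\,m_z(dw),\qquad m_z=\tfrac1d\operatorname{Tr}M_z .$$
Then $m_z$ is a probability measure, and $J$ takes values in the compact set of positive matrices of trace $d$. Partition this set into finitely many Borel cells of operator-norm diameter at most $\eta$.

Measure only which cell contains $J(z,w)$, and let the controller draw $w$ from $m_z$ conditioned on that cell. For a cell of measure zero it uses a default value. This replaces $J$ by its conditional average, and so changes the measurement by at most $\eta$ in diamond norm, uniformly in $z$.

The coarse POVMs have a common finite outcome set and hence lie in a compact set. Replacing each by a member of a finite $\eta$-net costs another $\eta$. What remains is an ideal processor for $\varrho$, and Lemma II.4 completes the proof. ∎

Every output mode of a noisy circuit has passed through $\mathcal N_\lambda$, which has strength $\sigma^2$. For $\Lambda\ge1/\sigma$, the bound (6) exceeds this by at most a factor $O(\log^4(1/\sigma))$. Combining the theorem with (2) also gives a threshold for the control of oscillators by faulty qubits.

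**Corollary V.2.** *Let $\sigma=0$, $p\le p_*$ and $\Lambda\ge1$. For every channel $\Psi$ on finitely many modes there are hybrid circuits $\Gamma_j$ such that $([\Gamma_j]_{\mathcal F}\otimes\mathrm{id})(\rho)\to(\Psi\otimes\mathrm{id})(\rho)$ in trace norm for every state $\rho$.*

A small error in trace norm does not control the photon number, so encoders need one more statement.

**Lemma V.3 (Energy control).** *In Theorem V.1, fix finitely many input states on which $\mathcal N_{\rm out}^{\otimes k'}\circ\Psi\circ\mathcal N_{\rm in}^{\otimes k}$ has finite output photon number. For every $\epsilon>0$ there is a hybrid circuit that is $\epsilon$-close to this channel on these states and their extensions, and whose mean output photon numbers on them are larger by at most $\epsilon$.*

*Proof.* Let $u\in\mathbb R^{2k'}$ be the final displacement. Let $\hat n$ and $\hat n_u$ be the total photon number before and after it, omitting the last noise, which always adds $k'\sigma^2$. By Theorem IV.2, $\langle\hat n\rangle$ is finite and does not depend on what the processor does.

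With the exact virtual party, $\langle\hat n_u\rangle$ is finite on the given inputs. Replace $u$ by zero whenever its Euclidean norm exceeds $R$. By dominated convergence, for large $R$ this changes the outputs and their photon numbers by less than $\epsilon/2$.

Fix such an $R$, so that $2\hat n+R^2-\hat n_u\ge0$. Now let the errors made in replacing the virtual party tend to zero. The joint state of $u$ and the modes converges in trace norm, and the expectation of a positive observable is lower semicontinuous. Since $\langle\hat n\rangle$ stays fixed, $\limsup\langle\hat n_u\rangle$ is at most its value with the exact virtual party. ∎

## VI. Coding theorems for fault-tolerant bosonic communication

We begin with the loss that no scheme can avoid.

**Theorem VI.1 (Upper bound).** *For every single-mode channel $T$ and $E\ge\sigma^2$,*
$$C_{\mathcal F}(T,E)\le C(T\circ\mathcal N_\lambda,E-\sigma^2),\qquad C^{ea}_{\mathcal F}(T,E)\le C^{ea}(T\circ\mathcal N_\lambda,E-\sigma^2).$$
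*If $\lambda$ is an isotropic Gaussian and $T=T_{\kappa,0}$ with $0<\kappa<1$, each fault-tolerant capacity lies at least $g(\kappa\sigma^2)$ below the usual one.*

*Proof.* A noisy encoder is some channel followed by $\mathcal N_\lambda^{\otimes n}$, which adds $n\sigma^2$ photons. This gives the two inequalities. In the special case, $T\circ\mathcal N_\lambda=T_{\kappa,\kappa\sigma^2}$, so (K3) gives $C_{\mathcal F}(T,E)\le g(\kappa E)-g(\kappa\sigma^2)$. The assisted case is computed in Appendix B. ∎

The qubit faults, in contrast, force no loss.

**Theorem VI.2 (Threshold theorem for bosonic communication).** *Let $T$ be any single-mode channel and let $E>0$. Consider noise models with $p\le p_*$ and $\Lambda\ge1$.*

1. *If $\sigma=0$, then*
$$C_{\mathcal F}(T,E)=C(T,E)\qquad\text{and}\qquad C^{ea}_{\mathcal F}(T,E)=C^{ea}(T,E).$$
2. *For every $R<C(T,E)$ there is $\sigma_0>0$, depending only on $T,E,R$, such that $C_{\mathcal F}(T,E)\ge R$ whenever $\sigma\le\sigma_0$. The same holds for the entanglement-assisted capacities.*

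*Proof.* Noisy circuits are channels, so the usual capacities are upper bounds. The quantity (6) tends to zero with $\sigma$, uniformly in $p\le p_*$ and $\Lambda\ge1$. At $\sigma=0$ we may choose $v$ freely. It therefore suffices to achieve a given rate $R$ below capacity for all sufficiently small $v$. By concavity, $R$ is also below the capacity at some budget $E'<E$.

*Without assistance.* Take a faultless $(n,m,\epsilon)$-scheme with budget $E'$ and $(1-2\epsilon)m-1>nR$. By (2), for small $v$ its error over
$$T'=\mathcal N_{\rm in}\circ T\circ\mathcal N_{\rm out}$$
is at most $2\epsilon$. By Fano's inequality, it defines a classical channel of capacity greater than $nR$. Concatenation with Shannon codes gives codes for $T'$ of rate $R$, budget $E'$ and vanishing error.

Implement their encoders by Lemma V.3 and their decoders by Theorem V.1, with vanishing implementation errors. The encoders use at most $E'+v+o(1)<E$ photons per channel use.

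*With assistance.* By (1), there is a state $\varphi$ with at most $E'$ photons in $A$ and mutual information greater than $R$. Take the position-based codes of (K1) for the state $(\mathcal N_{\rm in}\otimes\mathrm{id})(\varphi)$ and the channel $T'\circ\mathcal N_{\rm in}$. Implement them in the same way, with $\varphi$ as the shared state.

The encoder only selects shares, so the interfaces supply exactly the noise for which these codes were designed. The photon number per use is at most $E'+2v+o(1)$. If $E'+2v<E$, we obtain
$$C^{ea}_{\mathcal F}(T,E)\ge I(R:B)_{\zeta'},\qquad\zeta'=\big(\mathcal N_{\rm in}\otimes(T'\circ\mathcal N_{\rm in})\big)(\varphi). \tag{7}$$
By (2), $\zeta'\to(\mathrm{id}\otimes T)(\varphi)$ as $v\to0$. Mutual information is lower semicontinuous, so the right side exceeds the given rate for small $v$. ∎

For Gaussian channels, the convergence is uniform in the photon budget.

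**Theorem VI.3 (Lower bounds for Gaussian channels).** *Let $p\le p_*$ and $0<\nu\le\nu_*$, and let $v$ be given by (6). For $T=T_{\kappa,N}$ and every $E>0$,*
$$C_{\mathcal F}(T,E)\ge C(T,E)-g(\kappa v)-g\big((1+\kappa)v\big).$$
*If $\kappa\ne1$, then also*
$$C^{ea}_{\mathcal F}(T,E)\ge C^{ea}(T,E)-2g(2v)-2g\Big(\frac{(1+\kappa)^2}{|1-\kappa|}\,v\Big).$$

*Proof.* The first bound is trivial for $E\le v$. Otherwise, the preceding proof shows that $C_{\mathcal F}(T,E)\ge C(T',E')$ for $E'<E-v$. The channel $T$ multiplies displacements by $\sqrt\kappa$. Hence $T'=\mathcal N_\mu\circ T$ with $s(\mu)\le(1+\kappa)v$.

Use the Gaussian ensemble of coherent states with mean photon number $E'$. Each output has entropy at most $g(N+(1+\kappa)v)$. Random displacements do not decrease entropy, so the average output has entropy at least $g(\kappa E'+N)$. Let $E'\to E-v$. The first bound follows from (K2), (K3) and subadditivity of $g$.

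The second bound follows from (7) with a two-mode squeezed vacuum. The calculation is in Appendix B. ∎

Since $g(x)\sim x\log(1/x)$ as $x\to0$, Theorems VI.1 and VI.3 determine the order of the gap.

**Corollary VI.4 (Pure loss).** *Fix $0<\kappa<1$ and $a>0$. Let $T=T_{\kappa,0}$, let $\lambda$ be an isotropic Gaussian, and let $\Lambda\ge1/\sigma$ and $p\le\sigma^a$. As $\sigma\to0$, both $C-C_{\mathcal F}$ and $C^{ea}-C^{ea}_{\mathcal F}$ are*
$$\Theta\big(\sigma^2\log(1/\sigma)\big),$$
*uniformly in $E\ge\sigma^2$. If the condition on $p$ is weakened to $p\le p_*$, both gaps are still $O(\sigma^2\log^5(1/\sigma))$.*

## VII. Conclusion and open problems

In a qubit device, the last gate before the channel is as faulty as every other gate, and this limits the rate. In a hybrid device, the faulty couplings can be confined to the preparation of EPR pairs, where Gaussian operations remove their errors. Below a universal threshold, the remaining loss vanishes with the displacement noise of the modes.

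We do not know whether the logarithmic factor in (6) or the term $\sigma/\Lambda$ is necessary. For fixed coupling amplitude, our bound on the interface noise is of order $\sigma$ up to logarithms, whereas the unavoidable noise is $\sigma^2$.

Our model does not include phase noise on the modes, correlated faults, or finite precision and delays in the controller. Phase noise acts more strongly at high energy, so we would not expect bounds independent of $E$ in its presence. It also remains to find efficient circuits for the processor's measurement, and to work out the consequences of Theorem V.1 for quantum and private capacities.

## Appendix A: The fault-tolerant processor

*Proof of Lemma II.4.* A *source* at level $l$ prepares $\phi_+$ on two code blocks, stores the second block for $l$ logical steps, and applies $\mathrm{Dec}_l$ to it. Let $\varrho_l$ be the joint state of the emitted qubit and the logical content of the first block, the latter taken just after the preparation.

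By (F1) and (F2), $\varrho_l$ is within $o(1)$ of a state $(1-2cp)\phi_++2cp\,\tau_l$. The reference qubit affects the error in (F2) by at most a constant factor. By compactness, $\varrho_l$ converges along a subsequence to a state $\varrho$ of the required form. We use only levels in this subsequence.

Use one source for each copy of $\varrho$. Their faults are independent. After its preparation, the second block interacts with nothing else until its qubit is emitted. In the analysis we may therefore move its operations to the beginning, so that the sources produce a tensor power of $\varrho_l$.

Approximate each POVM in the list by a qubit circuit, fixed independently of $l$. Start the sources of the first phase so that they meet their schedule, and keep their first blocks in storage. Once the controller has selected a POVM, start the sources of the third phase, staggered according to their schedule. Run the level-$l$ implementation of the selected circuit on all first blocks. For large $l$, it finishes before the remaining second blocks leave storage.

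The start times can be chosen so that the logical clocks of the blocks differ by a number of physical steps bounded independently of $l$. To align them, insert a single idle step before each of a bounded number of storage gadgets. Merging such a step with the identity gates of the gadget gives fault probability at most $2p\le p_0/2$, as (F1) permits.

The total number of logical locations, including storage, is at most exponential in $l$. By (F1) and a union bound over the finite list, the error of the implementation tends to zero. Together with $\varrho_l\to\varrho$, this proves the lemma. ∎

## Appendix B: Entanglement-assisted rates of Gaussian channels

Let $\zeta$ be the state obtained by sending half of a two-mode squeezed vacuum with $x$ photons per mode through $T_{\kappa,N}$. Its two quadrature variances and its cross-covariance are
$$a=x+\tfrac12,\qquad b=\kappa x+N+\tfrac12,\qquad c=\sqrt{\kappa x(x+1)} .$$
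Put $\Delta=\sqrt{(a+b)^2-4c^2}$. Comparing covariance matrices shows that $\zeta$ arises from two thermal states with photon numbers $n_\pm$ by a two-mode squeezer of parameter $r$, where
$$n_\pm=\tfrac12\big(\Delta-1\pm(a-b)\big),\qquad\cosh2r=(a+b)/\Delta .$$
By (K3),
$$C^{ea}(T_{\kappa,N},x)=g(x)+g(\kappa x+N)-g(n_+)-g(n_-). \tag{8}$$
Expanding the squares shows that $\Delta^2-(|1-\kappa|x+N+1)^2$ equals $4\kappa xN$ for $\kappa\le1$ and $4x(N+1-\kappa)$ for $\kappa\ge1$. Both are nonnegative, so
$$\Delta\ge|1-\kappa|x+N+1. \tag{9}$$

*The assisted bound in Theorem VI.1.* For $\kappa<1$, inequality (9) gives $n_+\ge(1-\kappa)x$ and $n_-\ge N$, with equality if $N=0$. Take $x=E-\sigma^2$ and $N=\kappa\sigma^2$ in (8). Then
$$C^{ea}_{\mathcal F}(T_{\kappa,0},E)\le g(x)-g\big((1-\kappa)x\big)+g(\kappa E)-g(\kappa\sigma^2).$$
The function $g(x)-g((1-\kappa)x)$ is increasing because $xg'(x)=x\log(1+1/x)$ is increasing. Replacing $x$ by $E$ gives the bound $C^{ea}(T_{\kappa,0},E)-g(\kappa\sigma^2)$. ∎

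*The assisted bound in Theorem VI.3.* Since $C^{ea}(T,E)\le2g(E)$, we may assume $E>2v$. Take $x<E-2v$. The state $\zeta'$ in (7) arises from $\zeta$ by independent centred displacements of its two modes, with strengths at most $v$ and $(2\kappa+1)v$. These do not decrease the two marginal entropies.

For the joint entropy, undo the two-mode squeezer. By independence, this multiplies the total strength by $\cosh2r$, which is at most $(1+\kappa)/|1-\kappa|$ by (9). The two thermal modes therefore gain photon numbers $w_\pm$ with
$$w_++w_-\le2w,\qquad w=\frac{(1+\kappa)^2}{|1-\kappa|}\,v .$$
Subadditivity of entropy, followed by subadditivity and concavity of $g$, gives
$$H(\zeta')\le g(n_++w_+)+g(n_-+w_-)\le H(\zeta)+2g(w).$$
Letting $x\to E-2v$, we obtain
$$C^{ea}_{\mathcal F}(T,E)\ge C^{ea}(T,E-2v)-2g(w).$$
Finally, a nonnegative concave function is subadditive, so
$$C^{ea}(T,E)-C^{ea}(T,E-2v)\le C^{ea}(T,2v)\le2g(2v).$$
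This completes the proof. ∎

## References

[1] V. Giovannetti, S. Guha, S. Lloyd, L. Maccone, J. H. Shapiro and H. P. Yuen, "Classical capacity of the lossy bosonic channel: The exact solution," *Phys. Rev. Lett.* 92, 027902, 2004.

[2] C. H. Bennett, P. W. Shor, J. A. Smolin and A. V. Thapliyal, "Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem," *IEEE Trans. Inf. Theory* 48, 2637, 2002.

[3] A. S. Holevo and M. E. Shirokov, "On classical capacities of infinite-dimensional quantum channels," *Probl. Inf. Transm.* 49, 15, 2013.

[4] M. Takeoka and S. Guha, "Capacity of optical communication in loss and noise with general quantum Gaussian receivers," *Phys. Rev. A* 89, 042309, 2014.

[5] Y. Liu et al., "Hybrid oscillator-qubit quantum processors: Instruction set architectures, abstract machine models, and applications," *PRX Quantum* 7, 010201, 2026.

[6] M. Christandl and A. Müller-Hermes, "Fault-tolerant coding for quantum communication," arXiv:2009.07161.

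[7] P. Belzig, M. Christandl and A. Müller-Hermes, "Fault-tolerant coding for entanglement-assisted communication," arXiv:2210.02939.

[8] M. Christandl, O. Fawzi and A. Goswami, "Fault-tolerant quantum input/output," arXiv:2408.05260.

[9] P. Belzig and H. Yamasaki, "Constant-space-overhead fault-tolerant quantum input/output and communication," arXiv:2602.09103.

[10] S. Bravyi and A. Kitaev, "Universal quantum computation with ideal Clifford gates and noisy ancillas," *Phys. Rev. A* 71, 022316, 2005.

[11] J. Hastrup, K. Park, J. B. Brask, R. Filip and U. L. Andersen, "Universal unitary transfer of continuous-variable quantum states into a few qubits," arXiv:2106.12272.

[12] J. Bierman, S. Mohapatra, H. Zhou and Y. Liu, "Scalable qumode-qubit state transfer and fast-forward quantum Fourier transform using oscillators," arXiv:2604.12157.

[13] U. L. Andersen and T. C. Ralph, "High fidelity teleportation of continuous variable quantum states using delocalized single photons," arXiv:1302.1359.

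[14] N. C. Menicucci, "Fault-tolerant measurement-based quantum computing with continuous-variable cluster states," *Phys. Rev. Lett.* 112, 120504, 2014.

[15] T. Matsuura, N. C. Menicucci and H. Yamasaki, "Continuous-variable fault-tolerant quantum computation under general noise," arXiv:2410.12365.

[16] K. Noh, S. M. Girvin and L. Jiang, "Encoding an oscillator into many oscillators," *Phys. Rev. Lett.* 125, 080503, 2020.

[17] N. Razian, E.-J. Chang and H.-K. Lau, "Discrete-variable assisted error correction of continuous-variable quantum information," arXiv:2604.06565.

[18] M. Nobakht and I. Kassal, "Noise reduction for universal hybrid oscillator-qubit quantum computation," arXiv:2604.19163.

[19] L. Hänggli and R. König, "Oscillator-to-oscillator codes do not have a threshold," *IEEE Trans. Inf. Theory* 68, 1068, 2022.

[20] Y. Shi, C. Chamberland and A. Cross, "Fault-tolerant preparation of approximate GKP states," *New J. Phys.* 21, 093007, 2019.

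[21] W.-L. Ma et al., "Path-independent quantum gates with noisy ancilla," *Phys. Rev. Lett.* 125, 110503, 2020.

[22] S. L. Braunstein and H. J. Kimble, "Teleportation of continuous quantum variables," *Phys. Rev. Lett.* 80, 869, 1998.

[23] B. M. Terhal and D. Weigand, "Encoding a qubit into a cavity mode in circuit QED using phase estimation," *Phys. Rev. A* 93, 012315, 2016.

[24] S. L. Braunstein, "Error correction for continuous quantum variables," *Phys. Rev. Lett.* 80, 4084, 1998; S. Lloyd and J.-J. E. Slotine, "Analog quantum error correction," *Phys. Rev. Lett.* 80, 4088, 1998.

[25] E. Knill, "Quantum computing with realistically noisy devices," *Nature* 434, 39, 2005.

[26] P. Aliferis, D. Gottesman and J. Preskill, "Quantum accuracy threshold for concatenated distance-3 codes," *Quantum Inf. Comput.* 6, 97, 2006.

[27] A. Anshu, R. Jain and N. A. Warsi, "Building blocks for communication over noisy quantum networks," *IEEE Trans. Inf. Theory* 65, 1287, 2019. For separable Hilbert spaces: S. Khabbazi Oskouei, S. Mancini and M. M. Wilde, "Union bound for quantum information processing," *Proc. R. Soc. A* 475, 20180612, 2019.

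[28] A. S. Holevo, *Quantum Systems, Channels, Information*, De Gruyter, 2012, Chapters 11–12.

[29] V. Giovannetti, R. García-Patrón, N. J. Cerf and A. S. Holevo, "Ultimate classical communication rates of quantum optical channels," *Nature Photonics* 8, 796, 2014.

[30] A. S. Holevo and R. F. Werner, "Evaluating capacities of bosonic Gaussian channels," *Phys. Rev. A* 63, 032312, 2001.
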